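# Feedback Motion Planning at Finite Resolution: A Closed-Loop Guarantee for iPolicy and Matching Lower Bounds for Robots That Cannot Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how finely a feedback motion plan must resolve the state. We consider Lipschitz systems in $\mathbb R^n$ with convex velocity sets, over a bounded horizon. A policy is $\delta$-optimal if, from every state, it reaches the goal safely and no later than the best open-loop plan with clearance $\delta$. From the converged iPolicy graph on $N$ uniform samples, we extract a policy that is $\delta$-optimal for the true system with $\delta=O((\log N/N)^{1/(2n)})$. With decision period $h$, the construction tolerates state errors of order $\delta h$.

We then prove matching lower bounds. Suppose that at some state the robot cannot stop and has two independent velocities. Then $\delta h$ is the largest tolerable order for all small $h\ge\delta$, even for random errors, and $\delta^2$ is the largest for zero-order-hold policies of any period. For a class of control-affine systems that includes the Dubins car, nearest-sample tables with period comparable to $\delta$ need order $\delta^{-2n}$ uniform samples, even with exact sensing. In contrast, robots that can move instantly in every direction tolerate errors of order $\delta/\log(1/\delta)$. For the simple car, we place the threshold between $\delta^2$ and $\delta^{3/2}$.

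## I. Introduction

A feedback motion plan tells a robot what to do in every state in which it may find itself. A computed plan stores finitely many decisions and consults them through an imperfect estimate of the state. Its cost is therefore governed by its resolution, the distance below which it cannot tell two states apart.

The iPolicy algorithm of Zhao, Jha, Wang and Zhu [1] approaches this problem without a steering function. It connects random samples of dispersion $d$ by inflated Euler steps of duration $\epsilon$, following the set-valued scheme of [2]. The analysis in [1] concerns convergence of the estimated traveling times as $\epsilon\to0$ and $d/\epsilon\to0$.

Two questions remain. First, the inflated steps are not motions of the robot, so convergence of the values does not show that any closed loop is safe or fast. Second, the accumulated error $\epsilon+d/\epsilon$ is never below $\sqrt d$. Obstacles described at scale $\delta$ then call for about $\delta^{-2n}$ samples instead of $\delta^{-n}$. Is this squaring a defect of the scheme, or is it the price of feedback?

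**Contributions.** We answer the first question for every system allowed in [1]. The answer to the second depends on the dynamics.

- A funnel rule turns the converged iPolicy graph into a policy that is safe and near-optimal from every state that has a plan with clearance within the horizon (Theorem V.1).
- If at some state the robot cannot stop and has two independent velocities, the squaring is unavoidable for zero-order-hold policies. The underlying bound also covers randomized controllers with memory, provided that they work from every memory value (Theorem V.2 and Corollary V.2).
- For control-affine systems with independent drift and a polytope of inputs, the random samples alone cause the squaring, when the period is comparable to the clearance (Theorem V.3).
- For omnidirectional robots the squaring disappears, and the ratio of resolution to period can stay constant (Theorem V.4).

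The lower bounds share one mechanism. Suppose that a near goal is reachable only from one side of a surface, and that a far goal requires turning away at once. A robot that heads for the near goal for a short while becomes too late for the far one, so it is committed. A slightly displaced robot receives the same readings and becomes committed too. The policy must then lead it to the near goal as well. Repeating this argument pushes the committed states across the surface.

**Organization.** Section II reviews related work. Sections III and IV give the notation and the problem. Section V states the algorithm and the results, and Section VI proves them. Section VII treats the three robots of [1], and Section VIII concludes.

## II. Related Work

Comparison with the best plan that keeps a safety margin goes back to Donald, Xavier, Canny and Reif [3]. Sample bounds for roadmaps [4] and recent complexity results for forward search [5] concern open-loop trajectories. Asymptotically optimal feedback planning by mesh refinement is studied in [6]. The error $\epsilon+d/\epsilon$ is familiar from Euler schemes for differential inclusions [7], [8], where it is a property of a particular scheme.

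Guiding a system by an auxiliary trajectory is due to Krasovskii and Subbotin [9]. Prioritized funnels appear in [10] and in patchy feedbacks [11], and symbolic control obtains closed-loop guarantees from pessimistic abstractions [12]. Theorem V.1 applies these ideas to the optimistic graph of [1]. Smooth approximate feedbacks are constructed in [13] under regularity assumptions on the value function.

The closest work concerns measurement error. Sampled discontinuous feedback tolerates errors proportional to the sampling period [14], [15], and [16] treats near-optimal feedback under state constraints. Arbitrarily small errors can defeat arbitrarily fast feedback [17], [18]. To our knowledge, earlier work does not determine the tolerable error as a function of clearance, or give a matching sample bound for feedback tables.

Our proofs also borrow the path-counting argument of percolation theory and the heavy-edge argument of Sleator and Tarjan [19].

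## III. Notations and Notions

Let $\|\cdot\|$ be the Euclidean norm and $\mathcal B$ the closed unit ball. For $A\subseteq\mathbb R^n$, write $A^\delta\triangleq\{x: x+\delta\mathcal B\subseteq A\}$.

Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the system, the state space and the horizon. They never depend on the environment or on $\delta$.

## IV. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be a closed cube, with $n\ge2$, and fix a horizon $H\ge1$. The robot obeys

$$\dot x=f(x,u),\qquad u\in\mathcal U,\qquad F(x)\triangleq f(x,\mathcal U).$$

We impose the assumptions of [1] throughout, with $f$ extended outside $\mathcal X$ by projection.

**Assumption IV.1.** The set $\mathcal U$ is nonempty and compact. The map $f$ is continuous, bounded by $M\ge1$, and $l$-Lipschitz in $x$, with $l\ge1$. Every $F(x)$ is convex.

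An *environment* is a pair of closed sets $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}\subseteq\mathcal X$. A trajectory *arrives* when it first meets $\mathcal X_{\rm goal}$, provided that it has stayed in $\mathcal X_{\rm free}$. Let $T^\delta(x)$ be the least time in which a trajectory from $x$ reaches $\mathcal X_{\rm goal}^\delta$ within $\mathcal X_{\rm free}^\delta$. Given a delay allowance $s\ge0$, a trajectory from $x$ is *on time* if it arrives by $T^\delta(x)+s$.

A *policy with period $h$* receives a reading of the state at times $0,h,2h,\dots$. It maps the current reading to a control segment of duration $h$. The policy is *zero-order-hold* if all its segments are constant.

A policy is **$\delta$-optimal at resolution $\nu$** if its trajectory is on time, with $s=0$, whenever the initial state has $T^\delta\le H$ and all reading errors are at most $\nu$.

A *nearest-sample table* on a finite set $V$ is a policy whose reading is the point of $V$ nearest to the true state. Ties are broken by a fixed rule.

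One lower bound applies to a larger class. A *controller* has a memory in a standard Borel space. It draws its control segment and its next memory value from a Borel kernel, given the reading and the current memory. It is *$\zeta$-reliable* if it is on time with probability at least $1-\zeta$ from every state with $T^\delta\le H$ and **every memory value**. We consider two reading models:

- *Worst-case errors* are arbitrary nonanticipating errors of norm at most $\nu$.
- *Random errors* are independent and uniform in $\nu\mathcal B$.

## V. The Funnel Policy

### A. Algorithm statement

Let $V$ be finite, with $\mathcal X\subseteq V+d\mathcal B$. Fix $\epsilon>0$ and a period $h=\kappa\epsilon\le1$, where $\kappa$ is a positive integer. Put $\rho\triangleq2d+l\epsilon(d+M\epsilon)$.

> **Algorithm 1.**
>
> 1. Build the iPolicy graph of the tightened environment. Its vertices are $V\cap(\mathcal X^\delta_{\rm free}+d\mathcal B)$. A vertex is terminal if it lies in $\mathcal X^\delta_{\rm goal}+(M\epsilon+d)\mathcal B$. There is an edge $y\to y'$ with label $u$ if $\|y'-y-\epsilon f(y,u)\|\le\rho$.
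> 2. Compute the level $L(y)$, the least number of edges from $y$ to a terminal vertex.
> 3. Put $J=\lfloor H/\epsilon\rfloor$ and define
> $$R_J=d+\nu,\qquad R_{j-1}=(1+l\epsilon)R_j+2\rho+2e^l\nu/\kappa .$$
> 4. Given a reading $z$, select a vertex $y$ of least level such that $L(y)\le J$ and $\|z-y\|\le R_{L(y)}$. Apply the first $\kappa$ labels of a shortest path from $y$, each for time $\epsilon$. Controls left unspecified are arbitrary.

The converged traveling-time estimate of iPolicy is $(\epsilon-d)L$, so only Steps 3 and 4 are additional.

### B. Performance guarantee

**Theorem V.1.** There is a constant $C_0$ such that, in every environment, Algorithm 1 is $\delta$-optimal at resolution $\nu$ whenever

$$C_0\Big(\epsilon+\frac d\epsilon+\frac\nu h\Big)\le\delta. \tag{1}$$

In particular, for every $h\le1$, a sufficiently fine graph achieves resolution $\delta h/(3C_0)$.

**Corollary V.1.** Let $V_N$ consist of the first $N$ points of an independent uniform sequence in $\mathcal X$. Almost surely, for all large $N$, every environment has a $\delta_N$-optimal zero-order-hold nearest-sample table on $V_N$. Here $\delta_N=C(\log N/N)^{1/(2n)}$, and the period is $\delta_N/(3C_0)$.

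### C. Limits of performance

Let $x_0$ be an interior point of $\mathcal X$ such that $F(x_0)$ contains two linearly independent vectors. We say that the system has *type $r$ at $x_0$* in the following cases.

- **(T1)** $0\notin F(x_0)$. Then $r=\infty$.
- **(T2)** $F(x_0)$ lies in a hyperplane through the origin. Then $r=2$.
- **(T3)** Near $x_0$, $f=\sum_i u_if_i$ with smooth $f_i$, and $0\in\operatorname{int}\mathcal U$. Lie brackets of length at most $r$ span $\mathbb R^n$ at $x_0$, where $r\ge2$ is minimal.

**Theorem V.2.** Suppose that the system has type $r$ at some point. There are $c,C,\zeta>0$ and, for every small $\delta$, an environment $E_\delta$ with the following property. If $\delta+s+h\le c\,\delta^{1/r}$, then every $\zeta$-reliable controller with period $h$ satisfies

$$\nu\le C\,\delta^{1-1/r}(\delta+s+h)\qquad\text{under worst-case errors,}$$

$$\nu\le C\,\delta^{1-1/r}(\delta+s+h)^2/h\qquad\text{under random errors.}$$

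For $r=\infty$, $s=0$ and $\delta\le h\le c/2$, both bounds read $\nu=O(\delta h)$, which matches Theorem V.1.

The next result involves no sensor error.

**Theorem V.3.** Let $f=f_0+\sum_{i=1}^m u_if_i$, where $m\ge1$ and $\mathcal U\subset\mathbb R^m$ is a polytope with nonempty interior. Suppose that $f_0,\dots,f_m$ are linearly independent at an interior point of $\mathcal X$. For every $\theta>0$, there is $c_\theta>0$ such that the following holds.

Draw $N$ independent uniform samples in $\mathcal X$. Let $\delta,h\to0$ and $N\to\infty$, with

$$h\ge\theta\delta,\qquad N\le c_\theta(\delta h)^{-n}.$$

With probability tending to one, no nearest-sample table with period $h$ is $\delta$-optimal in $E_\delta$. The table may depend arbitrarily on the samples.

Call the system *omnidirectional* if $F(x)\supseteq c_0\mathcal B$ on $\mathcal X$ for some $c_0\in(0,1]$.

**Theorem V.4.** Suppose that the system is omnidirectional. For small $\delta$ and every $h\le c\,\delta/\log(1/\delta)$, every environment has a zero-order-hold policy with period $h$ that is $\delta$-optimal at resolution $ch$.

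Finally, let the designer choose the period. Define $\nu^*(\delta)$ as the supremum of the resolutions at which every environment has a $\delta$-optimal zero-order-hold policy.

**Corollary V.2.** For small $\delta$, the following bounds hold.

| System | Resolution |
|---|---|
| Omnidirectional | $c\,\delta/\log(1/\delta)\le\nu^*\le C\delta$ |
| Type $r<\infty$ at some point | $c\,\delta^2\le\nu^*\le C\delta^{2-1/r}$ |
| Type $\infty$ at some point | $\nu^*\asymp\delta^2$ |

## VI. Analysis

### A. Preliminaries

By Filippov's theorems [20], finite minimal times are attained, and every solution of $\dot x\in F(x)$ is a trajectory.

By Gronwall's inequality, two trajectories with the same control satisfy

$$\|x'(t)-x(t)-(x'(0)-x(0))\|\le(e^{lt}-1)\|x'(0)-x(0)\|. \tag{2}$$

For every trajectory, time $t$ and point $y$, convexity of $F(y)$ gives $u\in\mathcal U$ such that

$$\|x(t)-x(0)-tf(y,u)\|\le lt\big(\|x(0)-y\|+Mt\big). \tag{3}$$

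If the control is constant, $u$ can be taken to be its value.

### B. Proof of Theorem V.1 and Corollary V.1

Let $T^\delta(x)\le H$. Replace the states of an optimal trajectory at times $0,\epsilon,2\epsilon,\dots$ by samples within distance $d$. By (3), consecutive samples are joined by edges. The sample with index $\lfloor T^\delta(x)/\epsilon\rfloor$ is terminal.

The first reading is within $d+\nu=R_J$ of the first sample, and $R_j\ge R_J$ for all $j$. Hence Step 4 initially selects a level at most $T^\delta(x)/\epsilon$.

Now suppose that Step 4 selects a vertex $y_0$ of level $j$, with shortest path $y_0,y_1,\dots$. Let $D_i$ be the distance from the robot to $y_i$ after time $i\epsilon$. Then $D_0\le R_j+\nu$, and (3) gives $D_{i+1}\le(1+l\epsilon)D_i+2\rho$. Subtracting the recursion for the radii yields

$$D_i\le R_{j-i}+e^l\nu-2ie^l\nu/\kappa,\qquad i\le\min(j,\kappa).$$

If $j>\kappa$, then $D_\kappa\le R_{j-\kappa}-\nu$. So $y_\kappa$ is eligible at the next reading, and the selected level drops by at least $\kappa$.

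The recursion also gives

$$R_0\le e^{lH}\big(d+\nu+2H\rho/\epsilon+2He^l\nu/h\big).$$

For large $C_0$, condition (1) therefore implies $R_0+e^l\nu+M\epsilon+d\le\delta$. The robot thus stays within $\delta$ of $\mathcal X^\delta_{\rm free}$. When its path reaches a terminal vertex, it is within $\delta$ of $\mathcal X^\delta_{\rm goal}$. This happens by time $T^\delta(x)$, which proves the theorem.

For the corollary, a union bound over a grid and the Borel–Cantelli lemma show that $d=C(\log N/N)^{1/n}$ is almost surely admissible for all large $N$. Take $\epsilon=h=\sqrt d$ and $\nu=d$. ∎

### C. An environment with two goals

Suppose that the system has type $r$ at $x_0=0$. If $r<\infty$, let $\tau=\delta^{1/r}$. If $r=\infty$, let $\tau$ be a sufficiently small constant. Put

$$\eta\triangleq\delta/\tau,\qquad\mathcal O\triangleq20M\tau\mathcal B .$$

For a point $x_*$ reached from $0$ in time $\tau$, let $\mathcal G_{\rm near}=x_*+\delta\mathcal B$. Let $D$ be the set of states from which $\mathcal G_{\rm near}$ can be reached within time $7\tau$.

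Call a trajectory *local* if it starts in $D+\delta\mathcal B$ and lasts at most $7\tau$. Local trajectories stay within $15M\tau+2\delta$ of the origin, and hence in $\mathcal O^\delta$.

**Lemma VI.1.** There are fixed vectors $q,w$ with $\max_{v\in F(0)}q\cdot v=1$, and constants $c_1\in(0,1]$ and $C_1\ge1$, for which the following holds when $\delta$ is small. We can choose $x_*$ with $q\cdot x_*\le-c_1\tau$, and a Lipschitz function $g$ on $\mathcal O$ with $g(0)=0$, such that:

- **(G1)** $g\le C_1\delta$ on $\mathcal G_{\rm near}$.
- **(G2)** $g(x(t))\ge g(x(0))-C_1\eta t$ along local trajectories.
- **(G3)** $g(x+\mu w)\ge g(x)+\mu$ for $x\in D$ and $0\le\mu\|w\|\le\delta$.

In case (T1), $g$ is nondecreasing along trajectories in $\mathcal O$.

*Proof. Case (T1).* By separation, choose $p$ with $p\cdot v\ge2$ on $F(0)$. Since $F(0)$ contains independent vectors, some linear functional has a nonconstant ratio to $p\cdot v$ on $F(0)$. Subtracting a multiple of $p$ gives $\omega$ with

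$$\min_{F(0)}\omega\cdot v=0<\max_{F(0)}\omega\cdot v .$$

Choose $w$ with $p\cdot w=0$ and $\omega\cdot w=2$. Let $q$ be the normalized positive multiple of $\omega-\beta p$, for a small fixed $\beta>0$.

Near the origin, $p\cdot f\ge1$. So every trajectory from $\mathcal O$ crosses the hyperplane $p\cdot x=21\|p\|M\tau$ within time $O(\tau)$. Let $g(x)$ be the infimum, over trajectories from $x$, of $\omega$ evaluated at the crossing point. Subtract a constant so that $g(0)=0$.

Concatenating trajectories shows that $g$ is nondecreasing along them. Also $g(x)=\omega\cdot x+O(\tau^2)$, because $\omega\cdot f\ge-O(\tau)$ for all controls and $\omega\cdot f\le O(\tau)$ for one control.

Apply the same control from $x$ and $x'$. By (2), the crossing times differ by at most $|p\cdot(x'-x)|+O(\tau\|x'-x\|)$. Taking infima gives

$$g(x')-g(x)=\omega\cdot(x'-x)+O\big(|p\cdot(x'-x)|+\tau\|x'-x\|\big), \tag{4}$$

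with constants independent of $\tau$. This proves the Lipschitz property and (G3).

Take a trajectory from $0$ that attains the infimum to within $\min(\delta,\tau^2)$, and let $x_*$ be its state at time $\tau$. Then $g(x_*)\le\min(\delta,\tau^2)$, which gives (G1) and $\omega\cdot x_*\le O(\tau^2)$. Since $p\cdot x_*\ge\tau$, we obtain $q\cdot x_*\le-c_1\tau$.

*Cases (T2) and (T3).* The two independent velocities allow us to choose a normalized $q$ that is negative on one of them. Apply the corresponding constant control for time $\tau$ to obtain $x_*$.

It suffices to find a fixed smooth $g$ with $g(0)=0$, $\nabla g(0)\ne0$ and $|\dot g|=O(\eta)$ along local trajectories. Then (G1) and (G2) follow, and (G3) holds for any $w$ with $\nabla g(0)\cdot w=2$.

In (T2), take a nonzero linear $g$ that vanishes on $F(0)$. Then $|\dot g|=O(\tau)$, and $\tau=\eta$.

In (T3), let $d_{\rm sr}$ be the sub-Riemannian distance. We use two standard facts, valid near $0$ [21]:

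- $d_{\rm sr}(x,y)\le C\|x-y\|^{1/r}$.
- There is a smooth coordinate $g$ vanishing at $0$, namely a privileged coordinate of weight $r$, with $|\nabla g(x)\cdot f_i(x)|\le C\,d_{\rm sr}(0,x)^{r-1}$.

The first fact gives $d_{\rm sr}(0,x)=O(\tau)$ on local trajectories. The second then gives $|\dot g|=O(\tau^{r-1})=O(\eta)$. ∎

Define $E_\delta$ by

$$\mathcal X_{\rm free}=\mathcal O,\qquad\mathcal X_{\rm goal}=\mathcal G_{\rm near}\cup\mathcal G_{\rm far},\qquad\mathcal G_{\rm far}=\{x\in\mathcal O:q\cdot x\ge4\tau\}.$$

Put $Q=M\|q\|\ge1$ and $c_2=1/(2Q)$. Define the middle region

$$\mathcal M\triangleq\{x\in D:-c_1\tau/2\le q\cdot x\le(4-c_2)\tau\}.$$

The next lemma describes when a robot is committed.

**Lemma VI.2.** Let $4s+7\|q\|\delta\le\sigma\le c\tau$, with $c$ small. All initial states below have $T^\delta\le H$.

- **(a)** An on-time trajectory from $0$ arrives in $\mathcal G_{\rm near}$ by time $7\tau$.
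- **(b)** An on-time trajectory from $x\in D$ with $q\cdot x>(4-c_2)\tau$ does not arrive in $\mathcal G_{\rm near}$.
- **(c)** A trajectory from $\mathcal M+\delta\mathcal B$ meets no goal during $[0,\sigma]$. If it is on time and $q\cdot(x(\sigma)-x(0))\le\sigma/2$, it arrives in $\mathcal G_{\rm near}$ by time $7\tau$.

*Proof.* Choose $b\in\mathcal U$ with $q\cdot f(0,b)=1$. As $\tau$ is small, we have $q\cdot f(\cdot,b)\ge0.9$ and $q\cdot f\le1.1$ on $\mathcal O$. We also have $Q(e^{7l\tau}-1)\le0.1$.

For (a), $T^\delta(0)\le\tau$, whereas reaching $\mathcal G_{\rm far}$ takes more than $3\tau$. For (b), the control $b$ gives $T^\delta(x)+s\le\tau/Q$, whereas reaching $\mathcal G_{\rm near}$ takes at least $3\tau/Q$.

The first assertion of (c) follows from $|q\cdot f|\le Q$ and the bounds defining $\mathcal M$. The control $b$ gives $T^\delta(x(0))+s\le7\tau$. It remains to exclude an on-time arrival in $\mathcal G_{\rm far}$, at some time $t_1\in[\sigma,7\tau]$.

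Delete the first $\sigma$ time units of the control, and apply the remainder from $x(0)$. By (2), after time $t_1-\sigma$ the new trajectory has $q\cdot x\ge4\tau-0.6\sigma$. Continuing with $b$ gives

$$T^\delta(x(0))\le t_1-\sigma+\frac{0.6\sigma+\|q\|\delta}{0.9}<t_1-s .$$

So the original trajectory was late. ∎

### D. Proof of Theorem V.2

Let $\sigma=kh$ be the least multiple of $h$ that is at least $4s+7\|q\|\delta$. Then $\sigma=O(\delta+s+h)$, so we may assume that $\sigma/\tau$ and $\eta$ are small. A *window* consists of $k$ consecutive periods. Define

$$K=2(8C_1+1)/c_1,\qquad C_2=C_1+KQ,\qquad\alpha=e^{-C_2}/2,\qquad\zeta=\alpha/5,$$

$$\mu=2(C_2+3)\eta\sigma,\qquad\Gamma(x)=g(x)+K\eta\,q\cdot x .$$

Note that $\mu\|w\|\le\delta$. By (G1) and (G2), $g\le8C_1\delta$ on $D$. Hence $\Gamma$ is bounded above on $D$, and

$$x\in D,\quad\Gamma(x)\ge-\delta\quad\Longrightarrow\quad q\cdot x\ge-c_1\tau/2. \tag{5}$$

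Suppose that a $\zeta$-reliable controller exists with $\nu\ge2\mu\|w\|$ under worst-case errors, or with $\nu\ge4nk\mu\|w\|/\alpha$ under random errors. A contradiction will prove both bounds.

A *configuration* $\xi$ consists of a state and a memory value. We evaluate $\Gamma$ at its state. Its *nominal run* uses exact readings in the worst-case model and random readings in the random model.

Call $\xi$ *committed* if its nominal run arrives in $\mathcal G_{\rm near}$ by time $7\tau$ with probability at least $1/2$. Its state then lies in $D$.

Call $\xi$ *slow* if its state lies in $\mathcal M$ and its nominal run has $q\cdot(x(\sigma)-x(0))\le\sigma/4$ with probability at least $\alpha$.

**Claim VI.1.** If $\xi$ is slow, some committed $\xi'$ satisfies $\Gamma(\xi')\ge\Gamma(\xi)+3\eta\sigma$.

*Proof.* Start a second robot with the same memory, displaced by $\mu w$. While their controls agree in the first window, the two robots remain within $2\mu\|w\|$ of each other.

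Under worst-case errors, give the second robot the readings of the first during this window, and exact readings afterwards. Under random errors, uniform laws on two $\nu$-balls whose centers are $t$ apart have total variation distance at most $nt/\nu$. So the $k$ readings can be coupled to agree with probability at least $1-\alpha/2$.

In either model, use the same internal randomness for both robots. By (2), with probability at least $\alpha/2$, the second robot has $q\cdot(x(\sigma)-x(0))\le\sigma/2$. On this event, Lemma VI.2(c) shows that it is on time only if it arrives in $\mathcal G_{\rm near}$ by time $7\tau$.

If its configuration at time $\sigma$ were never committed, it would fail with probability at least $\alpha/4>\zeta$. So some such configuration $\xi'$ is committed. By (G2) and (G3),

$$\Gamma(\xi')-\Gamma(\xi)\ge\mu-K\eta\|q\|\|w\|\mu-C_2\eta\sigma\ge\mu/2-C_2\eta\sigma=3\eta\sigma .\qquad∎$$

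**Claim VI.2.** If $\xi$ is committed and $\Gamma(\xi)\ge0$, some slow $\xi'$ satisfies $\Gamma(\xi')\ge\Gamma(\xi)-2\eta\sigma$.

*Proof.* Suppose not. Let $\xi_i$ be the configuration of the nominal run after $i$ windows, and put

$$Y_i=\frac{\Gamma(\xi_i)-\Gamma(\xi)}{\eta\sigma}.$$

Stop at the first $i$ for which $Y_i<-2$ or the state lies outside $\mathcal M$.

Before stopping, no configuration is slow. Each increment of $Y$ is therefore at least $-C_2$. With conditional probability at least $1-\alpha$, it is at least $K/4-C_1\ge1$. Since $e^{-1}+\alpha e^{C_2}<1$, the stopped process $e^{-Y_i}$ is a supermartingale. The probability of stopping with $Y_i<-2$ is thus at most $e^{-2}$.

Consider a run that arrives in $\mathcal G_{\rm near}$ by time $7\tau$. By Lemma VI.2(c), it stops no later than its arrival, at a state in $D$. If $Y_i\ge-2$ there, then $\Gamma\ge-2\eta\sigma\ge-\delta$. The state lies outside $\mathcal M$, so (5) forces $q\cdot x>(4-c_2)\tau$.

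From such a state, arrival in $\mathcal G_{\rm near}$ has probability at most $\zeta$, by Lemma VI.2(b) and reliability. Commitment now gives $1/2\le e^{-2}+\zeta$, which is false. ∎

By Lemma VI.2(a), every configuration at the origin is committed. Alternating the two claims produces committed configurations with $\Gamma\to\infty$. This contradicts the bound on $D$ and proves Theorem V.2. ∎

### E. Proof of Theorem V.3

A displacement is now invisible only when it changes no nearest sample. We show that a table cannot keep committed robots close to the Voronoi boundaries.

Put the point of independence at the origin, and choose a vertex $a$ of $\mathcal U$. By linear independence, the vectors in case (T1) of Lemma VI.1 can be chosen so that

$$p\cdot f(0,u)=2,\qquad\omega\cdot f(0,a)=0,\qquad\omega\cdot f(0,u)\ge\|u-a\|\quad(u\in\mathcal U).$$

Use these vectors to define $E_\delta$. Then $q\cdot f(\cdot,a)<0$ on $\mathcal O$. Let $\phi_t$ be the flow of $f(\cdot,a)$. In this subsection, constants may also depend on $\theta$.

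**Claim VI.3.** Along local trajectories, $g(x(t))-g(x(0))\ge\frac12\int_0^t\|u-a\|$.

*Proof.* Write $S=\int_0^t\|u-a\|$. The affine structure and Gronwall's inequality give

$$x(t)-\phi_t(x(0))=\int_0^t\big(f(0,u)-f(0,a)\big)+O(\tau S).$$

By (4), $g(x(t))\ge g(\phi_t(x(0)))+S/2$ when $\tau$ is small. Monotonicity of $g$ completes the proof. ∎

*A chain of displaced runs.* Suppose that a $\delta$-optimal table exists. Put $d_0=N^{-1/n}$ and $t_*=c_1\tau/(4Q)$. Let $\sigma=kh$, where $k$ is a large fixed integer.

Let $\Lambda$ be a constant to be chosen. Let $\Delta$ be the least multiple of $h$ above $C_3(\sigma+\Lambda d_0)$, with $C_3$ large. Define

$$I=\lfloor t_*/\Delta\rfloor,\qquad\mu=3C_1\delta/I .$$

In the limit under consideration, $I\to\infty$.

Follow the run from $0$. At each time $j\Delta$, for $0\le j<I$, inspect the positions of the current run at its next $k$ decision times, including the present one. Call attempt $j$ *free* if, around each of these positions, the ball of radius $2\mu\|w\|$ lies in the interior of one Voronoi cell. Otherwise call it *blocked*.

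After a free attempt, displace the state by $\mu w$ and follow the new run. After a blocked attempt, keep the current run. Denote the resulting chain by $x(t)$.

We show by induction that each run used arrives in $\mathcal G_{\rm near}$ within time $7\tau$. For the first run, this is Lemma VI.2(a). If it holds for the current run, then Claim VI.3, (G3) and (G1) give

$$\tfrac12\int\|u-a\|+\mu\cdot\#\{\text{displacements so far}\}\le C_1\delta. \tag{6}$$

The integral covers the chain so far and the remainder of the current run.

For $t\le t_*$, it follows that $|q\cdot x(t)|\le c_1\tau/4+O(\delta)$. So the chain has not arrived, and it lies in $\mathcal M$.

At a free attempt, the displaced robot uses the same controls for one window. By (6) and $q\cdot f(\cdot,a)<0$, its value of $q\cdot x$ increases by at most $O(\delta)$. This is at most $\sigma/2$ when $k$ is large. Lemma VI.2(c) completes the induction.

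By (6), at most $I/3$ attempts are free. **Thus at least half of the attempts are blocked.**

*Counting chains.* Put $z(t)=\phi_{-t}(x(t))$. By (6) and Gronwall's inequality, $z$ starts at $0$ and has total variation $O(\delta)=O(\mu I)$.

Round $z$ to the lattice $\mu\mathbb Z^n$ at the $kI$ inspected times. The increments, divided by $\mu$, form an integer vector of dimension $nkI$ and $\ell^1$-norm $O(I)$. The rounded sequence therefore belongs to a deterministic family of at most $C_4^I$ sequences, all with entries of norm $O(\delta)$. The constant $C_4$ does not depend on $\Lambda$.

Map each sequence back by $\phi_t$, and call the resulting points its *test points*. At a blocked attempt, one of the $k$ test points is within $C_5\mu$ of a Voronoi boundary, where $C_5$ is also independent of $\Lambda$.

*Probability of blocking.* First replace the samples by a Poisson process with the same mean density. Call a test point *bad* if either of the following holds:

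- There is no sample within distance $\Lambda d_0$.
- Two samples within distance $2\Lambda d_0$ have distances to it that differ by at most $2C_5\mu$.

When $2C_5\mu\le\Lambda d_0$, every test point within $C_5\mu$ of a Voronoi boundary is bad. Bounding the second event by the expected number of such pairs gives

$$\Pr(\text{bad})\le e^{-c\Lambda^n}+C\Lambda^{2n-1}\mu/d_0 .$$

Moreover,

$$\mu/d_0=O(\delta h/d_0+\delta\Lambda)=O(c_\theta^{1/n}+\delta\Lambda).$$

Choose $\Lambda$ large, and then $c_\theta$ small. Eventually $k\Pr(\text{bad})\le(4C_4)^{-2}$.

The quantity $p\cdot\phi_t(0)$ increases at rate at least one. For large $C_3$, test points of different attempts are therefore more than $4\Lambda d_0$ apart. So the attempts of a fixed sequence are independent. The probability that some sequence has a bad test point in at least half of its attempts is at most

$$C_4^I\,2^I\,(4C_4)^{-I}=2^{-I}.$$

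Finally, these events depend only on samples within $O(\delta+\Lambda d_0)$ of a fixed curve. This set has relative volume $v\to0$. The total variation distance between $\mathrm{Bin}(N,v)$ and $\mathrm{Poisson}(Nv)$ is at most $v$ [22], so the two samples can be coupled to agree on it with probability at least $1-v$.

Hence a $\delta$-optimal table exists with probability at most $2^{-I}+v\to0$. ∎

### F. Proof of Theorem V.4

We build a tree of separated marks, on which the robot's position identifies its plan. Changing plans costs time, so we arrange for only logarithmically many changes.

*A Lipschitz traveling time.* Tile $\mathbb R^n$ by closed cubes of diameter $\delta/2$. Let $\mathcal D$ be the union of those that meet $\mathcal X^\delta_{\rm free}$, so that $\mathcal D\subseteq\mathcal X^{\delta/2}_{\rm free}$. Let $W$ be the minimal time to $\mathcal X^{\delta/2}_{\rm goal}$ within $\mathcal D$.

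A trajectory enters $\mathcal X^{\delta/2}_{\rm goal}$ as soon as it is within $\delta/2$ of $\mathcal X^\delta_{\rm goal}$. Thus, outside the goal,

$$W\le T^\delta-\delta/(2M). \tag{7}$$

Suppose that $x,y\in\mathcal D$ are closer than the side of a cube. Their cubes then share a point whose coordinates lie between those of $x$ and $y$. Moving through it at speed $c_0$ gives

$$W(x)\le W(y)+2\|x-y\|/c_0. \tag{8}$$

*The tree.* Put $\lambda=c_0h/4$. If $W(y)=jh$ with $j\ge1$, let $\vec y$ be the state after time $h$ on a chosen optimal trajectory. Then $W(\vec y)=(j-1)h$.

We construct maximal $\lambda$-separated sets $S_j\subseteq\{W=jh\}$ downwards from $j=\lfloor H/h\rfloor$, starting with an arbitrary such set. The *weight* of a vertex is the number of vertices whose successor paths contain it, including itself.

Process the points $y\in S_j$ in order of decreasing weight.

- If $\vec y$ is farther than $\lambda$ from every point already in $S_{j-1}$, insert it and make it the successor of $y$. Call $y$ *heavy*.
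- Otherwise, choose as successor an inserted point within $\lambda$ of $\vec y$. Call $y$ *light*.

Then extend $S_{j-1}$ to a maximal separated set.

By (8), vertices on different levels are also $\lambda$-separated. So there are $O(h^{-n})$ vertices. The successor of a light vertex has another predecessor of at least the same weight, so the weight at least doubles. Every successor path therefore contains $O(\log(1/h))$ light vertices.

Each edge leaving a light vertex has length at most $Mh+\lambda$. Subdivide it into $O(1)$ pieces of length at most $c_0h/4$. Call the vertices and the subdivision points *marks*, and let the successor relation follow the subdivision.

Every ball of radius $h$ contains $O(1)$ marks. Let $\nu=c_3h$, with $c_3$ small. By a volume comparison, we can move the subdivision points one at a time, each by at most $c_0h/8$, so that all marks are $32\nu$-separated. The subdivided steps then have length at most $c_0h/2$.

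*The policy.* To *steer* toward $y$ from a reading $z$, choose $u$ such that $hf(z,u)$ equals $y-z$, truncated to length $c_0h$. By (3), for small $h$ the robot ends within $2\nu$ of $z+hf(z,u)$.

For a heavy vertex $y$, (3) gives $u_y$ with $\|\vec y-y-hf(y,u_y)\|\le lMh^2$.

Given a reading $z$, let $y$ be the nearest mark.

1. If $\|z-y\|>5\nu$, steer toward $y$.
2. Otherwise, if $y$ is heavy, apply $u_y$.
3. Otherwise, steer toward the successor of $y$. If $y\in S_0$, the control is arbitrary.

*The closed loop.* Say that the robot is *at* a mark if it is within $8\nu$ of it. Its reading then identifies that mark.

An initial state $x$ with $W(x)\le H$ is within $Mh+\lambda$ of a vertex. Until the robot is at a mark, Rule 1 applies. Each such step either brings it to a mark or reduces its distance to the marks by at least $c_0h/2$. So it reaches a mark in $O(1)$ steps. By (8), the first vertex on the successor path of this mark has value at most $W(x)+O(h)$.

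From then on, the robot is at a mark at every decision time:

- Rule 1 leaves it within $2\nu$ of the same mark.
- Rule 3 leaves it within $2\nu$ of the successor.
- Rule 2 starts with an offset of at most $6\nu$. It moves the robot to the successor and increases the offset by at most $3lMh^2\le2\nu$.

Rule 1 requires a true offset above $4\nu$. Consecutive uses of it are therefore separated by at least $c/h$ uses of Rule 2. Rule 2 is used at most $H/h$ times, so Rule 1 is used $O(1)$ times. Rule 3 is used $O(\log(1/h))$ times.

The robot is consequently at a mark of $S_0$ by time $W(x)+O(h\log(1/h))$, and it is then inside the goal. It has stayed within $O(h)$ of $\mathcal D$, so it is safe. For $h\le c\,\delta/\log(1/\delta)$, inequality (7) absorbs the delay. ∎

### G. Proof of Corollary V.2

The lower bounds on $\nu^*$ follow from Theorem V.4, and from Theorem V.1 with $h=\epsilon\asymp\delta$ and $d=\nu\asymp\delta^2$.

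For a system of type $r$, fix an interior point $x_1\ne x_0$ with two independent velocities $v,v'$. Follow the corresponding constant controls from $x_1$, each for time $K\delta$. Add the closed $\delta$-neighborhood of this path to $E_\delta$, with a goal ball of radius $\delta$ at its end. For small $\tau$ and $\delta$, this is a separate component, and $T^\delta(x_1)\le2K\delta$.

If $h\ge2K\delta$, a zero-order-hold policy must arrive from $x_1$ under one constant control. By (3), halfway through its run the robot is at

$$x_1+K\delta(v+v')/2+O(\delta+K^2\delta^2).$$

By independence of $v$ and $v'$, this point is outside the free set for large fixed $K$ and small $\delta$. Hence $h<2K\delta$, and Theorem V.2 gives $\nu=O(\delta^{2-1/r})$.

For an omnidirectional system, take $\mathcal X_{\rm free}=\mathcal X$ and a goal $x_0+\delta\mathcal B$ in its interior. States in $x_0+K\delta\mathcal B$ must arrive by time $K\delta/c_0$. If $\nu\ge K\delta(1+M/c_0)$, all their readings can equal $x_0$ until then, so they all receive the same control.

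The initial states that succeed under one control lie within $2\delta$ of a curve of length $O(K\delta)$. Their volume is $O(K\delta^n)$. For large $K$, this is less than the volume of $K\delta\mathcal B$, because $n\ge2$. ∎

## VII. Examples and Discussion

We apply the results to the three robots of [1], treating headings in a coordinate chart.

### A. Point mass

The velocity set is the unit disc. By Theorem V.4 and the dispersion bound in Section VI-B, a nearest-sample table on $O(\delta^{-2}\log^3(1/\delta))$ uniform samples suffices with high probability.

### B. Simple car

The velocities $(u_1\cos\vartheta,u_1\sin\vartheta,u_2)$ span a plane, so (T2) holds. Hence $c\delta^2\le\nu^*\le C\delta^{3/2}$. Small-time local controllability is therefore not enough for a nearly linear resolution.

### C. Dubins car

Here $f_0=(\cos\vartheta,\sin\vartheta,0)$, $f_1=(0,0,1)$ and $\mathcal U=[-1,1]$. Thus $\nu^*\asymp\delta^2$.

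At the period used in Corollary V.1, $O(\delta^{-6}\log(1/\delta))$ uniform samples suffice, and Theorem V.3 shows that order $\delta^{-6}$ is necessary. At that period, no other way of filling the table improves on Algorithm 1 by more than a logarithmic factor in the number of samples.

**Remark VII.1.** The lower bounds use the requirement that a plan work from every state with a $\delta$-clear solution within the horizon, and from every memory value. A controller with initialized memory can store an open-loop plan, and by (2) it needs only resolution $e^{-lH}\delta$. For a robot of type $\infty$ and a small period $h\ge\delta$, the additional factor $h$ is the cost of being restartable at every decision time.

## VIII. Conclusions and Future Work

The converged iPolicy graph yields a safe, near-optimal feedback without any controllability assumption. Its quadratic resolution is optimal among zero-order-hold policies for every robot that, at some state, cannot stop and has two independent velocities. Omnidirectional robots admit a nearly linear resolution.

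Three questions remain open:

1. Is the exponent $2-1/r$ attainable for driftless nonholonomic systems?
2. Can the logarithm in Theorem V.4 be removed?
3. Can tables with exact sensing use fewer samples when the period is much smaller than the clearance?

## References

[1] G. Zhao, D. K. Jha, Y. Wang, and M. Zhu, "iPolicy: Incremental policy algorithms for feedback motion planning," arXiv:2401.02883, 2024.

[2] P. Cardaliaguet, M. Quincampoix, and P. Saint-Pierre, "Set-valued numerical analysis for optimal control and differential games," in *Stochastic and Differential Games*, Birkhäuser, 1999.

[3] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[4] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," in *Proc. IEEE ICRA*, 2020.

[5] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

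[6] D. S. Yershov and E. Frazzoli, "Asymptotically optimal feedback planning using a numerical Hamilton–Jacobi–Bellman solver and an adaptive mesh refinement," *Int. J. Robot. Res.*, vol. 35, 2016.

[7] W.-J. Beyn and J. Rieger, "Numerical fixed grid methods for differential inclusions," *Computing*, vol. 81, 2007.

[8] J. Rieger and K. Wawryk, "Towards optimal space-time discretization for reachable sets of nonlinear control systems," arXiv:2305.12727, 2023.

[9] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[10] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

[11] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

[12] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, 2019.

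[13] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

[14] E. D. Sontag, "Clocks and insensitivity to small measurement errors," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[15] F. H. Clarke, Yu. S. Ledyaev, L. Rifford, and R. J. Stern, "Feedback stabilization and Lyapunov functions," *SIAM J. Control Optim.*, vol. 39, 2000.

[16] F. H. Clarke, L. Rifford, and R. J. Stern, "Feedback in state constrained optimal control," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[17] Yu. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, 1999.

[18] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conf.*, 2006.

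[19] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. System Sci.*, vol. 26, 1983.

[20] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[21] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[22] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.
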